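# Robust and Efficient Recovery of Jittered Spike Trains Near the Rate of Innovation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A spike in $d$ dimensions has $d+1$ real parameters, so a train with $\lambda$ spikes per unit volume has $(d+1)\lambda$ degrees of freedom per unit volume. Robust recovery methods usually sample much faster, at a rate set by a time grid or by the closest pair of spikes. We show that the parameter count suffices for trains that obey a mild density bound and whose positions and amplitudes carry some randomness. The model includes Poisson neurons with refractoriness, Poisson fields, and any deterministic train of density below $\lambda$ after an arbitrarily small random perturbation. No separation is assumed.**

**The train is sampled uniformly through any known band-limited filter with almost exponential decay whose passband has measure above $(d+1)\lambda$. Under adversarial noise of size $\sigma$, our algorithm estimates all but an arbitrarily small fraction of the spikes with error $O(\sigma)$ as $\sigma\to0$. Its running time is linear in the size of the recording and quasi-polynomial in $\log(1/\sigma)$. The factor $d+1$ cannot be reduced.**

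## I. Introduction

Compressive sensing aims to acquire a signal at its information rate and to recover it robustly and quickly. Neuronal spike trains are a natural test of this aim. Hegde, Duarte and Cevher [1] considered a Poisson neuron with refractory period $\Delta$, and modeled it by $K$ spikes of unknown amplitude on a grid of $N$ points. They obtained robust polynomial-time recovery from $O(K\log(N/K-\Delta))$ random projections.

This bound diverges as the grid is refined, although the neuron supplies only two numbers per spike. Grid-free methods based on separation have a different drawback. They need at least $2/\Delta$ samples per second, however rarely the neuron fires. The natural target is twice the *mean* firing rate, known as the rate of innovation [2]. For point sources of density $\lambda$ in $\mathbb R^d$, the target is $(d+1)\lambda$.

In this paper we show that robust and efficient recovery is possible at every rate above this target. The measurements are deterministic: a band-limited filter followed by uniform sampling. The randomness comes from the signal, and very little is needed. An adversary may choose the train subject to a density bound, provided that positions and amplitudes are then slightly jittered.

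The guarantee, stated in Theorem 3, is local. For small $\sigma$, the spikes in a given unit cube are estimated from the samples within distance $2\log^3(1/\sigma)$, using $\exp((\log\log(1/\sigma))^{O(1)})$ operations. For each fixed $u$, the error exceeds $e^u\sigma$ with probability at most $C\exp(-u^c)$. None of the constants depends on the size of the recording.

Section II describes the measurements, reviews earlier work and collects two tools. Section III introduces the model, proves a sampling bound and develops the algorithm. Section IV shows that the rate is optimal and specializes it to the neuron. Section V discusses limitations.

## II. Background

### A. Spike trains and their samples

A *spike train* is a locally finite sum $x=\sum_j a_j\delta_{t_j}$ with $t_j\in\mathbb R^d$ and $a_j\in\mathbb R$. Each spike has $k=d+1$ parameters. We write $\langle x,h\rangle=\sum_j a_jh(t_j)$.

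Distances are measured in the maximum norm. A *cell* is a cube $n+[0,1)^d$ with $n\in\mathbb Z^d$. We put $\Lambda_L=[-L,L]^d$, and $x_L$ denotes the restriction of $x$ to $\Lambda_L$. The *jet* of $f$ at $t$ is $(f(t),\nabla f(t))$. The *spectrum* of $f$ is the support of $\hat f(\omega)=\int f(t)e^{-2\pi i\omega\cdot t}dt$.

A function is *rapid* if it is $O(e^{-|t|^\beta})$ for every $\beta<1$. The filter $\phi$ is a known, real, rapid function with spectrum inside $(-\frac12,\frac12)^d$. Its *passband* is $\Omega=\{\hat\phi\neq0\}$. We observe

$$y_n=(\Phi x)_n+\xi_n,\qquad (\Phi x)_n=\sum_j a_j\phi(n-t_j),\qquad n\in\mathbb Z^d.$$

The noise satisfies $|\xi_n|\le\sigma$ and may depend on $x$. In these units the sampling rate is one, and $|\Omega|$ can be as close to one as desired.

### B. A brief review of sampling results

Earlier results fall into three groups.

(i) *Algebraic methods.* In one dimension, periodic trains can be recovered exactly at the rate of innovation [2]. Multichannel systems treat infinite streams, at a rate set by the largest number of pulses in any period [3]. Multivariate Prony methods [4] use more samples than parameters.

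(ii) *Geometric conditions.* Stability is known under minimum separation [5, 6]. It is also known for grid signals of bounded local density [7] and for separated clusters [8]. Near the rate of innovation, even typical spikes need not meet the separation conditions.

(iii) *Generic identifiability.* Terracini's lemma and its descendants give uniqueness of many finite decompositions almost up to the parameter count [9, 10]. These statements concern exact data and do not supply a fast algorithm.

For discrete sources with independent entries, random spatially coupled matrices permit robust and efficient recovery at the information dimension [11]. Here the locations are continuous and the filter is given.

Our counting argument is a quantitative, local form of the principle in (iii). The perturbation model is that of smoothed analysis [12]. We also borrow the use of Cartan's estimate on determinants from localization theory [13], and the idea of sample compression from [14].

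### C. Two tools for band-limited functions

Until Section IV, fix $\lambda>0$ with $k\lambda<|\Omega|$, and set

$$\alpha=\frac1{4k},\qquad \varepsilon=\alpha^3,\qquad \beta=1-\varepsilon.$$

Positive constants $c,C$ may depend on $d$, $\phi$, $\lambda$ and the signal model, and may change from line to line.

Choose a symmetric finite union of closed boxes $\Omega_0\subset\Omega$ with $|\Omega_0|>k\lambda$. Put $\Omega_i=\Omega_0+[-i\gamma,i\gamma]^d$, where $\gamma>0$ is so small that $\Omega_5\subset\Omega$.

The Fourier transforms of rapid band-limited functions are the compactly supported functions lying in every Gevrey class of order above one. These classes contain common cutoff functions, and are closed under products, derivatives and reciprocals of nonvanishing functions [15]. Fix an even rapid $g\ge0$ with spectrum in $[-\gamma,\gamma]^d$ and $g(0)=1$. Write $g_t=g(\cdot-t)$.

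If $f$ is bounded with spectrum in $\Omega_4$, Bernstein's inequality shows that $fg_t$ and its first two derivatives at $\tau$ are $O(\|f\|_\infty e^{-|\tau-t|^\beta})$.

*Lemma 1:* (a) For such $f$, and any train $x$ whose total variation grows polynomially,

$$|\langle x,fg_t\rangle|\le C\|f\|_\infty\sum_n e^{-|n-t|^\beta}|(\Phi x)_n|.$$

(b) There is a constant $P_0$ with the following property. For every finite $P_0$-separated set $S$ and every $t\in S$, some $f$ with spectrum in $[-\gamma,\gamma]^d$ and $\|f\|_\infty\le C$ equals one at $t$ and vanishes on the rest of $S$.

*Proof:* (a) Take a rapid band-limited $\chi$ with $\hat\chi(\omega)\hat\phi(-\omega)=1$ on $\Omega_5$, and let $c_n=((fg_t)*\chi)(n)$. Then $|c_n|\le C\|f\|_\infty e^{-|n-t|^\beta}$. Poisson summation gives $fg_t=\sum_n c_n\phi(n-\cdot)$. Pair this identity with $x$.

(b) For large $P_0$, the off-diagonal row sums of $(g(s-s'))_{s,s'\in S}$ are at most $1/2$. Hence a combination of the $g_s$, with coefficients bounded by two, takes the required values. □

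*Lemma 2:* Let $f$ on $\mathbb R^p$ have spectrum in $[-k,k]^p$ and satisfy $|f|\le1$. Let $\theta$ be uniform on a cube $Q$ of half-side $\rho\le1$. Suppose $|f(\theta_0)|\ge e^{-M}$ at a point within distance $R\ge1$ of the center of $Q$. For $0<\zeta\le1/2$, with probability at least $1-\zeta$,

$$\log|f(\theta)|\ge-C(M+pR)\log(2R/\rho)\log(2p/\zeta).$$

*Proof:* Cartan's estimate [16, Lecture 11] gives the following. If $F$ is analytic on $|z|\le10$, with $|F|\le e^N$ and $|F(0)|\ge e^{-N}$ for some $N\ge1$, then $|F|\ge\zeta^{CN}$ on $[0,1]$ outside a set of length $\zeta$.

We have $|f(\theta_0+zv)|\le e^{2\pi k|z|\|v\|_1}$ for real $v$. Apply Cartan's estimate on the segment from $\theta_0$ to the center of $Q$. A fraction at least $\rho/R$ of this segment lies in $Q$. We obtain $\theta_1\in Q$ with

$$\log|f(\theta_1)|\ge-C(M+pR)\log(2R/\rho).$$

Now apply it on each segment from $\theta_1$ to $\partial Q$, with exceptional fraction $\zeta/p$. The normalized radial density is $pz^{p-1}\le p$, so the exceptional set has relative volume at most $\zeta$. This last step is the ray argument of Brudnyi and Ganzburg. □

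## III. A Model for Jittered Spike Trains

As in [1], we assemble a model, a sampling bound and an approximation algorithm.

### A. First ingredient: the model

*Definition 1:* A random train with amplitudes in $[-1,1]$ is a *jittered train of density at most $\lambda$* if there are $c,C>0$ such that the following hold for every cube of side $r\ge1$.

(A1) The cube contains more than $\lambda r^d$ spikes with probability at most $C\exp(-r^c)$.

(A2) For $0<\rho\le1$, add independent uniform variables on $[-\rho,\rho]$ to all parameters of the spikes in the cube. This changes the law of that finite train by at most $Cr^C\rho^c$ in total variation.

Stationarity is not required.

*Lemma 3:* The following are jittered trains of density at most $\lambda$.

(a) A deterministic train with upper Beurling density below $\lambda$ and amplitudes in $[-\frac12,\frac12]$, after each parameter is perturbed independently and uniformly on $[-\rho_0,\rho_0]$. Here $\rho_0\in(0,\frac12]$ is arbitrary and fixed.

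(b) A Poisson process in $\mathbb R^d$ with intensity below $\lambda$.

(c) The stationary Poisson neuron with interval density $P(s)=\nu e^{-\nu(s-\Delta)}\mathbf 1_{s>\Delta}$, when $\nu/(1+\nu\Delta)<\lambda$.

In (b) and (c), the amplitudes are independent marks with a common density of bounded variation, supported in $[-1,1]$.

*Proof:* In (a), condition (A1) holds deterministically for large $r$. In (b) and (c) it follows from Chernoff's bound.

For (A2), discard the event that a spike lies within $\rho$ of the boundary of the cube. In (c), also discard the event that some interval is below $\Delta+2\rho$. These events have probability $O(r^d\rho)$.

In (a), and in (b) given the number of spikes, the parameters have independent densities of bounded variation. Shifting each by at most $\rho$ costs $O(\rho)$ per parameter in total variation. In (c), the density of the positions is a constant times a product of interval densities and two survival probabilities. Where it is positive, its logarithm is $2\nu$-Lipschitz in each position. In every case the total change is $O(r^d\rho)$. □

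In Sections III-B and III-C, $L$ is a large power of two. *With high probability* (w.h.p.) means with probability at least $1-C\exp(-L^c)$.

Set $\rho=\exp(-L^\varepsilon)$. By (A2), a w.h.p. property of $x_L$ may be proved after adding jitter of size $\rho$. We do so, and condition on the *nominal* train before jitter. The parameters are then independent and uniform on intervals of length $2\rho$. By (A1), we may assume that each cube of a grid of side $L^\varepsilon$ holds at most $\lambda L^{d\varepsilon}$ nominal spikes. Any cube of side $R\ge L^{2\varepsilon}$ then holds at most $(\lambda+o(1))R^d$ spikes.

We always apply Lemma 2 with $\zeta=\exp(-L^\varepsilon)$. Its two logarithmic factors will have product $O(L^{2\varepsilon})$.

### B. Second ingredient: the sampling bound

Let $\mathcal T_i$ be the space of real trigonometric polynomials with period $4L$ in each variable and frequencies in $\Omega_i$. Give it the $L^2$ norm over a period, which dominates the supremum norm. Put

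$$\kappa=\kappa(L)=\exp(L^{1-\alpha}).$$

*Definition 2:* A train in $\Lambda_{L+1}$ is *regular* at scale $L$ if

- no cell contains more than $L^{2d\varepsilon}$ spikes;
- every amplitude satisfies $1/\kappa\le|a_j|\le2$;
- the map taking $f\in\mathcal T_2$ to its jets at the spikes is onto, with least singular value at least $1/\kappa$.

On a regular train, any jets with entries bounded by one are attained by some $f\in\mathcal T_2$ with $\|f\|_\infty\le\kappa^2$. In particular, its spikes are at least $c\kappa^{-2}$ apart.

*Theorem 1:* If $x$ is a jittered train of density at most $\lambda$ and $|\Omega|>k\lambda$, then w.h.p. $x_L$ is regular, and remains so when its parameters are changed by at most $\kappa^{-2}$.

*Proof:* The first two conditions hold w.h.p., with room to spare, by the density bound and the jitter. For the third, fix a spike $j$. Let $E$ map $\mathcal T_1$ to the jets at the *other* spikes. Regard $D=\det(EE^*)$ as a function of their positions.

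*Step 1: one good configuration.* Fix $\lambda'>\lambda$ with $k\lambda'<|\Omega_0|$. Fix a power of two $P\ge2/\gamma$ such that $\Omega_0\cap P^{-1}\mathbb Z^d$ has more than $k\lceil\lambda'P^d\rceil$ points.

Draw $\lceil\lambda'P^d\rceil$ independent uniform points on the torus of side $P$. For each point, counting dimensions gives a nonzero $P$-periodic polynomial with frequencies in $\Omega_0$ and zero jets at the other points. Almost surely it does not vanish at the point itself. Fix such a configuration and extend it periodically to a set of *reference points*.

At a reference point $t$, multiply its polynomial by $1$ or by one of the functions $\sin(2\pi(\tau_l-t_l)/P)$. Then multiply by the Fejér kernel

$$\prod_{l=1}^d\left(\frac{P\sin(\pi(\tau_l-t_l)/P)}{4L\sin(\pi(\tau_l-t_l)/4L)}\right)^2.$$

The $k$ products lie in $\mathcal T_1$. Their jets vanish at every other reference point modulo $4L$. Their jets at $t$ form a basis of $\mathbb R^k$ that does not depend on $L$.

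Tile space by cubes whose side is a multiple of $P$ just above $L^{2\varepsilon}$. Each contains more reference points than nominal spikes. We can therefore move the spikes by $O(L^{2\varepsilon})$ to distinct reference points. There $E$ has a right inverse of norm at most $L^C$, so $D\ge\exp(-CL^d\log L)$.

*Step 2: few small singular values.* At every configuration, $\|E\|\le L^C$ and $D\le\exp(CL^d\log L)$. Each position enters $k$ rows and $k$ columns of $EE^*$, so the frequencies of $D$ are at most $k$ in each coordinate. Lemma 2 gives, w.h.p., $D\ge\exp(-L^{d+5\varepsilon})$.

Call a singular value of $E$ *small* if it is below $\exp(-L^{1-3\alpha})$. The number of small singular values is at most

$$L^{d-1+3\alpha+6\varepsilon}=o(R^d),\qquad R:=L^{1-2\alpha}.$$

Here we used $(2d+3)\alpha+6\varepsilon<1$. Condition on the other spikes, on this event.

*Step 3: a function concentrated near spike $j$.* Put $w=L^{1-5\alpha/2}$. Let $Q\subset Q'\subset Q''$ be the cubes of sides $R$, $R+2w$ and $R+4w$ centered at the nominal position of spike $j$. The function $G=(\mathbf 1_{Q'}*g)/\int g$ is $1+o(1)$ on $Q$. Outside $Q''$, its jets are at most $L^Ce^{-w^\beta}$.

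For a real $R$-periodic polynomial $f$ with frequencies in $\Omega_0$, let $\tilde f\in\mathcal T_1$ be the $4L$-periodization of $fG$. The space of such $f$ has dimension $(|\Omega_0|+o(1))R^d$. Impose two sets of linear conditions:

- $\tilde f$ has zero jets at the other spikes in $Q''$;
- $\tilde f$ is orthogonal to the right singular vectors of $E$ that have small singular values.

These are at most $(k\lambda+o(1))R^d$ conditions, so there is a solution with $\|f\|_\infty=1$.

For this solution, $\|E\tilde f\|\le L^Ce^{-w^\beta}$. The component of $\tilde f$ orthogonal to $\ker E$ therefore has norm at most $L^C\exp(L^{1-3\alpha}-w^\beta)=o(1)$. Let $q$ be the projection of $\tilde f$ onto $\ker E$. Then $\|q\|_\infty\le2$, and $|q|\ge1/2$ somewhere in $Q$.

The function $q$ does not depend on the jitter of spike $j$. Lemma 2 thus gives $|q(t_j)|\ge\exp(-CRL^{2\varepsilon})$ w.h.p. Multiply $q$ by combinations of $1$ and the functions $\sin(2\pi(\tau-t_j)_l/4L)$. This produces, within $\mathcal T_2$, any unit jet at $t_j$ and zero jets at the other spikes, with norm at most $\exp(CL^{1-2\alpha+2\varepsilon})$.

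A union bound over $j$ shows that the least singular value is at least $2/\kappa$. Moving the spikes by $\kappa^{-2}$ changes it by at most $L^C\kappa^{-2}$. □

We need two more kinds of test function. Both use

$$\psi_t(\tau)=\sum_{l=1}^d\sin^2\frac{\pi(\tau_l-t_l)}{4L}.$$

This function vanishes at $t$, and is at least $c|\tau-t|^2/L^2$ for $t,\tau\in\Lambda_{L+1}$.

*Lemma 4:* Let $0<\delta\le1$, and let $t\in\Lambda_{L+1}$ be at distance at least $\delta$ from the spikes of a regular train. There is a function $q$ with spectrum in $\Omega_3$, with $q(t)=1$ and zero jets at all the spikes, such that $\|q\|_\infty\le\kappa^3\delta^{-4}$.

*Proof:* Pick $\omega\in\Omega_0$ and put $f(\tau)=\cos(2\pi\omega\cdot(\tau-t))$. The jets of $f/\psi_t$ at the spikes are at most $L^C\delta^{-4}$. Interpolate them by $H\in\mathcal T_2$, and take $q=f-\psi_tH$. □

*Lemma 5:* W.h.p. the following holds for every set $B$ of at most $L^{d-\alpha/2}$ spikes of $x_L$ and every spike $t\notin B$. There is a function $f$ with spectrum in $[-\gamma,\gamma]^d$ such that

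$$f(t)=1,\qquad f|_B=0,\qquad \|f\|_\infty\le\exp(L^{1-2\alpha^2}).$$

*Proof:* Consider the $4L$-periodic polynomials of degree at most $r$ in each variable. They form a space of dimension $N_r=(2r+1)^d$. Almost surely, interpolation in this space is uniquely solvable on any $N_r$ spikes.

Fix $N_r$ spikes and one of their Lagrange polynomials $l$. Apply Lemma 2 in the variable $(r+1)\tau/L$. Each other spike, independently, satisfies

$$|l(t_i)|\le\|l\|_\infty\exp(-(r+1)L^{3\varepsilon})$$

with probability at most $\zeta$. With $K\le CL^d$ spikes in all, the probability that this occurs at $N_r$ other spikes, for some choice of $r$ and $l$, is at most $\sum_r N_r(K^2\zeta)^{N_r}$. Hence w.h.p. it never occurs. Assume this, and assume that $x_L$ is regular.

If $|B|\ge2$, take the largest $r$ with $2N_r\le|B|$. Choose $B_1\subset B$ of size $N_r$ to maximize the absolute interpolation determinant. By Cramer's rule, its Lagrange polynomials $l_i$ are bounded by one on $B$. It follows that $\|l_i\|_\infty\le\exp((r+1)L^{3\varepsilon})$. If $|B|=1$, take $B_1=B$ and $l_1=1$. The polynomial

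$$1-\psi_t\sum_{t_i\in B_1}\frac{l_i}{\psi_t(t_i)}$$

equals one at $t$ and vanishes on $B_1$. Its degree is at most $r+1$, and its size is at most $\kappa^C\exp((r+1)L^{3\varepsilon})$.

Since $|B_1|\ge c|B|$, repeating on $B\setminus B_1$ exhausts $B$ in $O(\log L)$ rounds. The product of the resulting polynomials has degree $O(|B|^{1/d}+\log L)=o(L)$. The logarithm of its size is

$$O\big(L^{1-\alpha/(2d)+3\varepsilon}+L^{1-\alpha}\log L\big).$$

This is below $L^{1-2\alpha^2}$, because $\alpha/(2d)=2\alpha^2+2\alpha^2/d$. □

### C. Third ingredient: the approximation algorithm

Theorem 1 controls small perturbations of the true train. We must also exclude distant trains that fit the data. Spikes outside a window affect the samples near its edge, so we demand a precision that tapers toward the edge:

$$s(t)=\exp\big(-L^{-\alpha^2}(L-|t|)_+\big),\qquad s_0=s(0)=\exp(-L^{1-\alpha^2}).$$

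The *cost* of a train is the weighted spike count

$$W(x)=\sum_j\log(1/s(t_j)).$$

Note that $\kappa=s_0^{-o(1)}$. Since $\varepsilon<\alpha^2$, the weight varies slowly compared with the decay of our test functions:

$$e^{-|\tau-t|^\beta}s(\tau)^i\le e^{-|\tau-t|^\beta/2}s(t)^i,\qquad i=1,2.\tag{1}$$

*Theorem 2:* Under the hypotheses of Theorem 1, w.h.p. the following holds for every regular train $x'$ with $W(x')\le W(x_L)+1$ and

$$|(\Phi(x_L-x'))_n|\le\kappa s(n)^2\quad\text{for all }n\in\mathbb Z^d.\tag{2}$$

Each spike of either train in $\Lambda_{L/20}$ has exactly one spike of the other train whose parameters are within $s_0^{1/200}$ of its own.

*Proof:* Write $x$ for $x_L$ and put $\delta=s_0^{1/20}$. We consider only regular realizations of $x$. By Lemma 1, (1) and (2), every bounded $f$ with spectrum in $\Omega_4$ satisfies

$$|\langle x-x',fg_t\rangle|\le C\kappa\|f\|_\infty s(t)^2.\tag{3}$$

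Spikes at distance at least $L/16$ from $t$ contribute at most $s_0\|f\|_\infty$ to such a pairing. Define

- $F$, the spikes of $x'$ in $\Lambda_{L/2}$ farther than $\delta$ from every spike of $x$;
- $B$, the spikes of $x$ in $\Lambda_{L/4}$ farther than $\delta$ from every spike of $x'$.

*Step 1: $F$ is small.* Let $m=\lceil L^{d-\alpha+2\alpha^2}\rceil$. Call $x$ *bad* if, for some $x'$ as in the theorem, $F$ contains a $P_0$-separated set $F'$ of size $m$. We show that bad trains have short descriptions.

For each bad $x$, choose such $x'$ and $F'$. For a spike of $x'$, let $\bar s$ be the value of $s$ at the corner of its cell. The *code* of $x$ records:

1. the number of spikes of $x'$ in each cell, and which of them belong to $F'$;
2. the parameters of $x'$, rounded down to multiples of $\bar s^2$, except for the amplitudes in $F'$;
3. for each amplitude $a'$ in $F'$, the integer $\lfloor a'/\bar s\rfloor$ and the residue of $\lfloor a'/\bar s^2\rfloor$ modulo $\lceil\bar s^{-3/4}\rceil$;
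4. the parameters of $x$, rounded down to multiples of $\kappa^{-10}$.

An amplitude in item 3 has $O(\bar s^{-7/4})$ possible records instead of $O(\bar s^{-2})$, and $\bar s\le Cs_0^{1/2}$ there. Let $W_0$ be the cost of the nominal train, so that $W(x')\le W_0+O(L^d)$. The number of codes is at most

$$\kappa^{CL^d}e^{2kW_0}s_0^{m/8}.\tag{4}$$

Suppose that bad trains $x$ and $z$, with companions $x'$ and $z'$, have the same code. Let $e_j\le\kappa^{-10}$ be the distance between the parameters of their $j$th spikes. We claim that

$$e_j\le\kappa^Cs(t_j)^2.\tag{5}$$

Take $f\in\mathcal T_2$ with a coordinate vector as its jet at $t_j$ and zero jets at the other spikes of $x$. Put $h=fg_{t_j}$. By Taylor's theorem, $\langle z-x,h\rangle$ equals the change in $a_j$, or $a_j$ times the change in one coordinate of $t_j$, up to

$$C\kappa^2\sum_l e^{-|t_l-t_j|^\beta}e_l^2.$$

Suppose that $x'$ and $z'$ agree within $\bar s^i$ in every parameter, where $i$ is 1 or 2. Then (1) and (3) give $|\langle z-x,h\rangle|\le\kappa^Cs(t_j)^i$. Since $|a_j|\ge1/\kappa$, the quantity $U=\max_j e_j/s(t_j)^i$ satisfies

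$$U\le\kappa^C+L^C\kappa^{-7}U.$$

Hence $U\le\kappa^C$. The code guarantees the hypothesis for $i=1$, so $e_j\le\kappa^Cs(t_j)$.

Now fix $t'\in F'$. Take $q$ from Lemma 4 for the train $x$ and the point $t'$. Take $f$ from Lemma 1(b) for the set $F'$ and the point $t'$. The function $h=qfg_{t'}$ has zero jets on $x$. The bound just proved therefore gives

$$|\langle x-z,h\rangle|\le\kappa^C\delta^{-4}s(t')^2.$$

By (3), the same bound holds for $\langle x'-z',h\rangle$. In that pairing, all positions and all amplitudes outside $F'$ agree within $\bar s^2$. Also, $h$ equals one at $t'$ and vanishes on the rest of $F'$. Thus the two amplitudes at $t'$ differ by at most

$$\kappa^C\delta^{-4}\bar s^2=o(\bar s^{5/4}).$$

The residue in item 3 now forces them to agree within $\bar s^2$. The hypothesis for $i=2$ follows, and this proves (5).

By (5), the bad trains with a given code lie in a box of probability at most

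$$\prod_j\big(\kappa^Cs(t_j)^2/\rho\big)^k\le\kappa^{CL^d}e^{-2kW_0}.$$

Multiplying by (4), the probability that $x$ is bad is at most

$$\exp\big(CL^{d+1-\alpha}-\tfrac18L^{d+1-\alpha+\alpha^2}\big).$$

A regular train has at most $L^{2d\varepsilon}$ spikes per cell. Hence w.h.p. $|F|\le CL^{2d\varepsilon}m$, simultaneously for all admissible $x'$.

*Step 2: $B$ is small.* Let $B'\subset B$ be $P_0$-separated. For $i\in B'$, take $f_i$ from Lemma 1(b). For $j\in B'$, take $H_j\in\mathcal T_2$ of size at most $\kappa^2$, equal to one at $t_j$ and zero at the other spikes of $x$. Put $h_{ij}=f_iH_jg_{t_j}$.

The matrix $(\langle x,h_{ij}\rangle)$ is diagonal with entries $a_j$. A spike of $x'$ outside $F$ either lies outside $\Lambda_{L/2}$ or lies within $\delta$ of a zero of $H_j$. By (3), the diagonal matrix is therefore within $\kappa^C\delta$, in operator norm, of

$$\Big(\sum_{t'\in F}a'f_i(t')\,(H_jg_{t_j})(t')\Big)_{i,j}.$$

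This matrix has rank at most $|F|$. Since $|a_j|\ge1/\kappa$, we get $|B'|\le|F|$. Consequently

$$|B|\le CL^{4d\varepsilon}m\le L^{d-\alpha/2}.$$

*Step 3: no central spike is missed.* Suppose that a spike $t_j\in\Lambda_{L/8}$ of $x$ is farther than $\delta^{1/8}$ from all spikes of $x'$. Take $q$ from Lemma 4 for $x'$ and $t_j$, so that $\|q\|_\infty\le\kappa^3\delta^{-1/2}$. Take $f$ from Lemma 5 for $B\setminus\{t_j\}$ and $t_j$, so that $\|f\|_\infty\le\delta^{-o(1)}$.

For $h=qfg_{t_j}$ we have $\langle x',h\rangle=0$. Every other spike of $x$ lies in $B$, or outside $\Lambda_{L/4}$, or within $\delta$ of a zero of $q$. Hence

$$\langle x,h\rangle=a_j+O(\delta^{1/2-o(1)}).$$

Together with (3), this contradicts $|a_j|\ge1/\kappa$.

*Step 4: no central spike is spurious.* Let $a'\delta_{t'}$ be a spike of $x'$ in $\Lambda_{L/16}$. Apply (3) with an interpolant from $\mathcal T_2$ that equals one at $t'$ and zero at the other spikes of $x'$. By Step 3,

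$$a'=\sum_{|t_j-t'|\le\delta^{1/8}}a_j+O(\kappa^C\delta^{1/8}).$$

The sum is nonempty because $|a'|\ge1/\kappa$. Both trains are $c\kappa^{-2}$-separated, so the sum has one term and the matching is unique. Finally, $\kappa^C\delta^{1/8}\le s_0^{1/200}$. □

This yields an approximation procedure $\mathbb M_L(y)$. Enumerate the regular trains whose parameters are multiples of $s_0^2$. Among those with

$$|y_n-(\Phi x')_n|\le\tfrac12\kappa s(n)^2\quad\text{for }n\in\Lambda_L,$$

return one of least cost. There are at most $\exp(L^{d+1})$ candidates, since $2d\varepsilon<\alpha^2$.

Suppose that $\sigma\le s_0^2$. By (A1) at the scales $2^iL$, and by (1), w.h.p. the spikes outside $\Lambda_L$ contribute at most $L^Cs(n)^2$ to each sample inside. The rounded true train is regular by Theorem 1, passes the test, and has cost at most $W(x_L)+1$. The output therefore satisfies the cost bound and satisfies (2) in $\Lambda_L$. Outside $\Lambda_L$, inequality (2) is trivial. Thus Theorem 2 applies to the output, for every admissible noise sequence.

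### D. Model-based recovery

We run $\mathbb M_\ell$ only on very small windows, and refine its output by linear programming. The analysis requires interpolants that vanish on the whole infinite train.

*Lemma 6:* Let $\ell$ be large, and suppose that $x_L$ is regular for all $L=2^i\ell$, $i\ge0$. Any unit jet at a spike in $\Lambda_{\ell/2}$ is attained by a function $f$ with spectrum in $\Omega_3$, with zero jets at all other spikes of $x$, and with $\|f\|_\infty\le C\kappa(\ell)^2$.

*Proof:* For a spike $t$, let $L(t)$ be the least of these scales with $t\in\Lambda_{L(t)/2}$. Take the $k$ coordinate interpolants for $t$ at that scale and multiply them by $g_t$. Their jets are correct at all spikes in $\Lambda_{L(t)}$. At a spike $t'$ outside this cube, their jets are at most $C\kappa(L(t))^2e^{-(|t'|/2)^\beta}$.

Consider the map from coefficients of these functions to jets, on $\ell^1$ with weights $\kappa(L(t))^2$. Its distance from the identity is at most

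$$C\sum_{|t'|>\ell}\kappa(4|t'|)^2e^{-(|t'|/2)^\beta}\le\tfrac12,$$

because spike counts grow polynomially and $\beta>1-\alpha$. The Neumann series gives coefficients of weighted norm at most $C\kappa(\ell)^2$. The corresponding series of functions converges uniformly to the required $f$. □

---

**Algorithm 1** Recovery near the origin

Inputs: samples $y$, filter $\phi$, density bound $\lambda$, noise level $\sigma$, scale $\ell$

Set $b=\log(1/\sigma)$, $T=b^3$, $w=b^2$ and $\eta=s_0^{1/200}$. Here $s_0$ and $\kappa$ are taken at scale $\ell$.

1. For each integer $n\in\Lambda_{T+1}$, run $\mathbb M_\ell$ centered at $n$. Keep the spikes within distance one of $n$.
2. Form a list $\hat x$ by keeping one report from each group of reports within $2\eta$ of one another.
3. Let $J$ be the Jacobian of $\Phi\hat x$ in the parameters of $\hat x$. By linear programming, find $v$ with $\|v\|_\infty\le\eta$ and $|y-\Phi\hat x-Jv|\le\kappa\eta^2+2\sigma$ on $\Lambda_{T-w}$. Add $v$ to the parameters.
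4. If $\kappa\eta^2\le\sigma$, **return** the listed spikes in $\Lambda_2$.
5. Discard the spikes outside $\Lambda_{T-2w-1}$. Set $T\leftarrow T-3w$ and $\eta\leftarrow\kappa^5(\eta^2+\sigma)$. Go to step 3.

If a search or linear program is infeasible, return an empty list.

---

We count arithmetic operations and evaluations of $\phi$, $\nabla\phi$ and elementary functions.

*Theorem 3:* Let $x$ be a jittered train of density at most $\lambda$, and let the filter of Section II-A satisfy $|\Omega|>(d+1)\lambda$. There are $c,C>0$ with the following property. Let $b=\log(1/\sigma)\ge C$, let $\ell$ be a power of two with $(\log b)^C\le\ell\le\sqrt b$, and let $1\le u\le\ell$.

With probability at least $1-C\exp(-u^c)$ over $x$, the following holds for every noise sequence bounded by $\sigma$. The output of Algorithm 1 corresponds one-to-one to a set of true spikes containing all those in $\Lambda_1$, and corresponding spikes satisfy

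$$\max\big(|\hat t_j-t_j|,\ |\hat a_j-a_j|\big)\le e^u\sigma.$$

The algorithm reads only samples in $\Lambda_{2b^3}$ and uses $\exp(O(\ell^{d+1}))$ operations. The same statement holds around every integer point.

*Proof:* Around every integer point of $\Lambda_{b^3+3}$, require that $\mathbb M_\ell$ succeed and that the windows at all scales $2^i\ell$ be regular. Since $\ell\ge(\log b)^C$, Theorems 1 and 2 and a union bound give this event probability at least $1-C\exp(-\ell^c)$. We work on this event. Note that $b^{O(1)}\le\kappa=\sigma^{-o(1)}$ and $\sigma\le s_0^2$.

We maintain the following invariant: the listed spikes correspond one-to-one to a set of true spikes containing all those in $\Lambda_T$, with parameter errors at most $\eta$. It holds after step 2, because distinct true spikes are $c\kappa^{-2}$ apart and $\eta\le\kappa^{-13}$.

The true correction is feasible in step 3. Its Taylor remainder is at most $b^C\eta^2$, and the unlisted spikes contribute $o(\sigma)$ because $w^\beta/b\to\infty$. After any feasible correction, the parameter errors are at most $2\eta$, and

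$$|\Phi(x-\hat x)|\le2\kappa\eta^2+3\sigma\quad\text{on }\Lambda_{T-w}.$$

Let $t_j\in\Lambda_{T-2w}$. Take the $k$ coordinate interpolants $f$ of Lemma 6 at this spike, and let $A_j$ bound their sizes. Lemma 1 gives

$$|\langle x-\hat x,fg_{t_j}\rangle|\le CA_j(\kappa\eta^2+\sigma).$$

Samples outside $\Lambda_{T-w}$ contribute only $o(A_j\sigma)$ to this bound. Unlisted true spikes contribute nothing to the pairing, and the other listed spikes contribute only at second order. The error at spike $j$ is therefore at most

$$C\,\frac{A_j}{|a_j|}\,(\kappa\eta^2+\sigma).\tag{6}$$

Lemma 6, centered near $t_j$, gives $A_j/|a_j|\le C\kappa^3$. Hence step 5 preserves the invariant.

While $\sigma<\kappa\eta^2$, the new value of $\eta$ is at most $2\kappa^6\eta^2\le\eta^{3/2}$. The algorithm thus stops after $O(\log b)$ rounds, with $T\ge b^3/2$.

In the last round, (6) is at most $CA_j\sigma/|a_j|$. Let $\ell_0$ be a power of two in $(u/2,u]$. With probability at least $1-C\exp(-u^c)$, all windows at scales $2^i\ell_0$ around the origin are regular. For spikes in $\Lambda_3$, Lemma 6 then improves the error to

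$$C\kappa(\ell_0)^3\sigma\le e^u\sigma.$$

This holds once $u$ exceeds a constant. Smaller $u$ are covered by enlarging $C$ in the probability bound.

Step 1 uses $b^{O(1)}\exp(O(\ell^{d+1}))$ operations. Each linear program has $b^{O(1)}$ variables and constraints. The true correction satisfies the residual constraints with slack of order $\sigma$, so $O(b)$-bit coefficients suffice and the programs take $b^{O(1)}$ time. □

With the smallest permitted $\ell$, a recording of volume $V$ is decoded in

$$V\exp\big((\log\log(1/\sigma))^{O(1)}\big)$$

operations. With $\ell$ near $\sqrt b$, $u=\ell$ and $\sigma=e^{-i}$ for $i\to\infty$, the Borel–Cantelli lemma shows that noiseless samples determine every spike almost surely.

## IV. Optimality and the Poisson Neuron

A counting argument shows that the factor $d+1$ is necessary. We no longer assume $k\lambda<|\Omega|$.

*Theorem 4:* Let $x$ be a jittered train such that, for all large $T$, the cube $\Lambda_T$ contains at least $\lambda_-(2T)^d$ spikes with probability at least $1/2$. If $|\operatorname{supp}\hat\phi|<(d+1)\lambda_-$, then no decoder reading only the samples within distance $2b^3$ has the accuracy guarantee of Theorem 3, whatever its running time.

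*Proof:* Suppose that one does. Take $T=b^4$, $u=b^{1/4}$ and $V=(2T)^d$. With probability $1-o(1)$, the decoder succeeds at every integer point of $\Lambda_{T+1}$, for every admissible noise.

By (A1), with probability $1-o(1)$, deleting the spikes outside $\Lambda_{T+3b^3}$ changes the samples it reads by $o(\sigma)$. Periodizing the remaining filtered train with period $2T+8b^3$ changes them by another $o(\sigma)$. The result is a trigonometric polynomial with at most $(|\operatorname{supp}\hat\phi|+o(1))V$ real coefficients, each bounded by $T^C$. Rounding these coefficients to multiples of $\sigma T^{-C}$ still gives admissible data.

A successful output has $O(V)$ entries, and a sublist of it approximates $x_T$. Hence, with probability at least $1/3$, the train $x_T$ has between $\lambda_-V$ and $CV$ spikes and lies within $e^u\sigma$ of one of

$$\exp\big((|\operatorname{supp}\hat\phi|+o(1))Vb\big)$$

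fixed trains.

By (A2), this remains true with probability at least $1/4$ after adding jitter of size $e^{-u}$. However, the jittered train lies that close to a fixed train of $K$ spikes with probability at most

$$K!\,(e^{2u}\sigma)^{kK}\le\exp\big(-(k\lambda_--o(1))Vb\big).$$

A union bound gives a contradiction. □

Now consider the neuron of [1] in continuous time, with amplitudes as in Lemma 3. Its mean firing rate is $\nu/(1+\nu\Delta)$. Rescale time so that the sampling period is one, and choose a low-pass filter whose passband nearly fills $(-\frac12,\frac12)$. Theorems 3 and 4 show that the critical sampling rate for robust recovery is

$$\frac{2\nu}{1+\nu\Delta}.$$

Above this rate, Algorithm 1 succeeds. Below it, no filter of our class permits the same guarantee. Thus $M=(2+\epsilon)K$ samples suffice for a long recording with $K$ spikes, for any fixed $\epsilon>0$. For a neuron firing at 10 Hz with $\Delta=2$ ms, the threshold is 20 samples per second, whereas $2/\Delta$ is 1000.

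## V. Discussion

For jittered spike trains, counting parameters gives the correct sampling rate even when recovery must be robust and efficient. The conclusion holds in every dimension, and only the measure of the passband enters the condition. Neither refractoriness nor any other separation is needed.

The result has limits. The guarantee is probabilistic in the signal, so at a fixed noise level a small fraction of an infinite train may be decoded incorrectly. The constants depend on the jitter and on the margin $|\Omega|-(d+1)\lambda$. Those produced by the proof are very large, and we make no claim about the practical speed of Algorithm 1. The critical case $|\Omega|=(d+1)\lambda$ is not treated. It also remains open whether the running time can be made polynomial in $\log(1/\sigma)$.

## References

[1] C. Hegde, M. F. Duarte, and V. Cevher. Compressive sensing recovery of spike trains using a structured sparsity model. In *Proc. SPARS*, 2009.

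[2] M. Vetterli, P. Marziliano, and T. Blu. Sampling signals with finite rate of innovation. *IEEE Trans. Signal Processing*, 50(6):1417–1428, 2002.

[3] K. Gedalyahu, R. Tur, and Y. C. Eldar. Multichannel sampling of pulse streams at the rate of innovation. *IEEE Trans. Signal Processing*, 59(4):1491–1504, 2011.

[4] S. Kunis, T. Peter, T. Römer, and U. von der Ohe. A multivariate generalization of Prony's method. *Linear Algebra Appl.*, 490:31–47, 2016.

[5] E. J. Candès and C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.*, 67(6):906–956, 2014.

[6] A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. In *Proc. STOC*, 2015.

[7] D. L. Donoho. Superresolution via sparsity constraints. *SIAM J. Math. Anal.*, 23(5):1309–1331, 1992.

[8] N. Diab and D. Batenkov. Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem. arXiv:2610.24670, 2026.

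[9] A. Massarenti and M. Mella. Bronowski's conjecture and the identifiability of projective varieties. arXiv:2210.13524.

[10] A. Taveira Blomenhofer and A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335.

[11] D. L. Donoho, A. Javanmard, and A. Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. *IEEE Trans. Info. Theory*, 59(11):7434–7464, 2013.

[12] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, 51(3):385–463, 2004.

[13] J. Bourgain, M. Goldstein, and W. Schlag. Anderson localization for Schrödinger operators on $\mathbb Z^2$ with quasi-periodic potential. *Acta Math.*, 188:41–86, 2002.

[14] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[15] L. Rodino. *Linear Partial Differential Operators in Gevrey Spaces*. World Scientific, 1993.

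[16] B. Ya. Levin. *Lectures on Entire Functions*. American Mathematical Society, 1996.
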